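# A Chernoff–Savage Theorem for Interpolated Quantiles: Domination in Asymptotic Variance over All Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interpolated quantile estimator converges to a quantile whose level depends on the distribution. It is compared with the empirical quantile of that level through the asymptotic variances about their common limit. For every $\tau\in(0,1)$ we construct an explicit function of five order statistics that wins this comparison at every log-concave distribution, except for a tie at the asymmetric Laplace laws of index $\tau$. No symmetry is assumed. A tolerance $\eta$ on the level gives a variance reduction of order $\sqrt\eta$ near every other log-concave law, and this order is optimal. The estimator can be modified to attain the parametric bound under the normal model while retaining the domination. A second construction covers densities with bounded local semiconcavity and arbitrary tails. Finally, among monotone M-estimators whose score is Lipschitz apart from a jump at zero, the mean is the only one whose asymptotic variance cannot be dominated over the log-concave class.

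**MSC2020 subject classifications:** 62G30, 62G20, 62G35, 62C15.

## 1 Introduction

The empirical quantile is asymptotically efficient for a prescribed level in the nonparametric model. Smoothing improves it only at second order (Falk, 1984; Sheather and Marron, 1990; Fernandes et al., 2021). First-order gains become possible when the level may depend on the distribution.

Maanan et al. (2026) obtain such gains by adding a quadratic, Huber or bisquare term to the check loss. Their criterion is the ratio $R$ of the asymptotic variance of the estimator to that of the empirical quantile with the same limit. For the quadratic term they report reductions of 36%, 45% and 57% under the Gaussian, Laplace and exponential laws. These three laws are log-concave, but each gain uses an interpolation strength chosen for the law at hand, and other choices can give $R>1$. This leaves open whether one estimator can gain without knowledge of the distribution.

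A parallel question has a classical answer. The normal scores procedure is at least as efficient as the mean, with equality only at the normal law (Chernoff and Savage, 1958), and adaptive estimators attain the information bound (Stone, 1975; Laha, 2021). For one sample, these results assume symmetry. Without symmetry, any data-driven tuning, such as that of Hogg (1974), moves the limit and contributes to the variance. Bickel and Lehmann (1975) compare location estimators in this setting by their variances about their own limits, and obtain efficiency guarantees below one for trimmed means.

This paper proves a Chernoff–Savage theorem for quantiles, with log-concavity in place of symmetry. There are four contributions. First, an explicit estimator has $R<1$ at every log-concave law outside one asymmetric Laplace shape, and its gain has the optimal order for a given displacement of the level. Second, a regular estimator that is correctly centered and better than the empirical quantile on a compact log-concave model can be incorporated without losing this property. Third, on classes with bounded local semiconcavity, which allow heavy tails, one can have $R\le1$ throughout and $R<1$ wherever the density is differentiable at the quantile. Finally, the mean admits no such improvement over the log-concave class, and this distinguishes it among the monotone M-estimators described in Section 2.1.

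Section 2 sets out the framework and Section 3 studies the explicit estimator. Sections 4, 5 and 6 treat model-based estimators, heavy tails and the mean. Section 7 discusses the scope of the results. One longer proof is in the Appendix.

## 2 Generalized quantiles and relative efficiency

### 2.1 Regular functionals

Let $\mathcal D$ be the set of distributions $F$ whose quantile function $Q$ has a continuous positive derivative on $(0,1)$. With $f$ the density, put
$$w(u)=f(Q(u))=1/Q'(u),\qquad v(u)=u(1-u)/w(u)^2 .$$
Thus $v(u)$ is the asymptotic variance of the empirical $u$-quantile. Convergence in $\mathcal D$ means locally uniform convergence of $Q$ and $Q'$.

Let $\mathcal L\subset\mathcal D$ be the log-concave class. Since $w'=(f'/f)\circ Q$, it consists of the laws for which $w$ is concave. On $\mathcal L$, our convergence is equivalent to weak convergence, hence to convergence of the quantiles of rational order, and it implies convergence of all moments (Cule and Samworth, 2010).

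Let $F_n$ be the empirical distribution of an i.i.d. sample $Y_1,\dots,Y_n$. Inner products and norms are those of $L^2(0,1)$. A functional $T$ is *smooth* on a class $\mathcal F\subset\mathcal D$ if at each $F\in\mathcal F$ it has a centered influence function $\xi_T\in L^2(0,1)$ such that:

- **(R1)** $T(F_n)-T(F)=n^{-1}\sum_i\xi_T(F(Y_i))+o_p(n^{-1/2})$;
- **(R2)** $\frac{d}{dt}T(F_t)=\langle\xi_T,\ell\circ Q\rangle$ along each path in $\mathcal F$ that is differentiable in quadratic mean at $F$ with score $\ell$;
- **(R3)** $T(F)$ and $\xi_T$ depend continuously on $F$.

It is *regular* if it is also translation equivariant.

We use standard examples (van der Vaart, 1998, Chapters 5, 20–22 and 25). Quantiles, and integrals of $Q$ against bounded weights with compact support in $(0,1)$, are smooth on $\mathcal D$. Moments are smooth on $\mathcal L$. A $C^1$ function of finitely many smooth functionals is smooth, by the chain rule.

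A *monotone score* is a nondecreasing function $\psi$ that is Lipschitz apart from a possible jump at $0$ and satisfies $y\psi(y)>0$ for $y\ne0$. The root $T_\psi$ of $\mathbb E\psi(Y-T_\psi)=0$ is regular on $\mathcal L$, with influence function proportional to $\psi(Q-T_\psi)$. This covers the quadratic and Huber interpolations.

Fix $\tau\in(0,1)$. A regular $T$ has asymptotic variance $V(T)=\|\xi_T\|^2$ and effective level $p=F(T(F))$. Define
$$R=\frac{V(T)}{v(p)},\qquad \bar R=\frac{V(T)}{\min\{v(p),v(\tau)\}}\ \ge R .$$
The first ratio is that of Maanan et al. (2026). The inequality $\bar R<1$ says that $T$ beats the empirical quantile at both the effective and the nominal level.

### 2.2 Structure of the asymptotic variance

Let $\rho_\tau(z)=z(\tau-\mathbf 1_{\{z<0\}})$, and let $G=G_\tau$ be the asymmetric Laplace distribution function, with density $g=\tau(1-\tau)e^{-\rho_\tau}$:
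$$G(z)=\tau e^{(1-\tau)z}\quad(z\le0),\qquad G(z)=1-(1-\tau)e^{-\tau z}\quad(z\ge0).$$
Write $\mathcal A_\tau$ for its location–scale family. We describe $F$ through
$$\Gamma(z)=Q(G(z)),\qquad r(z)=\Gamma'(z)/\Gamma'(0).$$
Put $\omega(z)=(e^{\tau z}-1)/\tau$ for $z\ge0$, and $\omega(z)=(e^{(1-\tau)|z|}-1)/(1-\tau)$ for $z\le0$. Then $\omega(z)\le e^{|z|}-1$, and $1+\omega(z)$ is the ratio of the larger to the smaller of the odds of $G(z)$ and $\tau$.

**Proposition 1.** *For $F\in\mathcal D$, the influence function of $\Gamma(z)$ is $\xi_z=r(z)\xi_0+e_z$, where*
$$e_z\perp\xi_0,\qquad \|e_z\|^2=v(\tau)\,r(z)^2\omega(z),\qquad e_z\perp e_{z'}\quad(z<0<z').$$

*Proof.* For $z\le z'$, the covariance formula for empirical quantiles reads
$$\langle\xi_z,\xi_{z'}\rangle=\frac{G(z)(1-G(z'))}{g(z)g(z')}\,\Gamma'(z)\Gamma'(z').$$
We have $g=(1-\tau)G$ on the negative half-line and $g=\tau(1-G)$ on the positive one. The covariance is therefore $v(\tau)r(z)r(z')$ if $z\le0\le z'$, and $v(\tau)r(z)^2(1+\omega(z))$ if $z=z'$. The three assertions follow. ∎

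**Proposition 2.** *Let $F\in\mathcal L$.*

*(a) On each half-line, $1/r$ is a concave nondecreasing function of $\omega$, and $e^{-|z|}\le(1+\omega)^{-1}\le r\le1$.*

*(b) If $r=1$ on a neighborhood of $0$, then $F\in\mathcal A_\tau$.*

*(c) If $|x|<1$ and $p=F(\Gamma(0)+x\Gamma'(0))$, then*
$$v(p)\ge(1-|x|)\,v(\tau),\qquad |p-\tau|\le\frac{|x|}{4(1-|x|)} .$$

*Proof.* By reflection it suffices to treat $z\ge0$ in (a) and $x\ge0$ in (c).

(a) Let $y=G(z)/(1-G(z))$, which is proportional to $1+\omega$. Then $1/r$ is proportional to $(1+y)\,w(y/(1+y))$. This perspective of $w$ is positive and concave on $(0,\infty)$. Hence it is nondecreasing, and its ratio to $y$ is nonincreasing.

(b) Near $\tau$, the function $w$ agrees with the tent $w(\tau)\min\{u/\tau,(1-u)/(1-\tau)\}$. By concavity it lies below this tent everywhere. Being concave and nonnegative, it also lies above it. Thus $\Gamma$ is affine.

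(c) Since $\int_0^\infty r\ge1$, we have $p=G(z)$ with $x=\int_0^zr$. As $\omega'\le1+\omega$,
$$1-\frac1{1+\omega(z)}=\int_0^z\frac{\omega'}{(1+\omega)^2}\le\int_0^zr=x .$$
Hence $v(p)/v(\tau)=r^2(1+\omega)\ge(1+\omega)^{-1}\ge1-x$. Finally, $x\ge1-e^{-z}$ gives $z\le x/(1-x)$, and $p-\tau\le z/4$. ∎

**Remark 1.** Maanan et al. (2026, Appendix A) check the inequality $f(Q(\tau))\,\mathbb E\rho_\tau(Y-Q(\tau))<\tau(1-\tau)$ numerically for several laws. The ratio of its two sides is $\int r\,dG$. By Proposition 2, it holds throughout $\mathcal L\setminus\mathcal A_\tau$.

### 2.3 An unavoidable exception

**Proposition 3.** *Let $T$ be regular on $\mathcal L$. Suppose that its effective level is bounded away from $0$ and $1$ or, more generally, that $\sigma\mapsto T(G_\sigma)$ changes sign. Then $R\ge1$ at some $G_\sigma$, with strict inequality unless $\xi_T$ is there the influence function of the $\sigma$-quantile.*

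*Proof.* The sign of $T(G_\sigma)$ is that of $p-\sigma$. By continuity, $p=\sigma$ for some $\sigma$. The location score of $G_\sigma$ is $\ell(y)=\sigma-\mathbf 1_{\{y<0\}}$, whose variance is $1/v(\sigma)$. Equivariance and (R2) give $\langle\xi_T,\ell\circ Q\rangle=1$. The Cauchy–Schwarz inequality completes the proof. ∎

For the quadratic or Huber interpolation with strength $h>0$ and penalty derivative $\psi$, the sign of $T(G_\sigma)$ is that of $\tau-\sigma+h\int\psi\,dG_\sigma$. The integral has the sign of $\frac12-\sigma$, so Proposition 3 applies. Each of these estimators therefore has $R>1$ at some log-concave law.

## 3 Five-quantile interpolation

### 3.1 Definition

Proposition 3 shows that the interpolation must switch off at an asymmetric Laplace law. We therefore let its strength depend on how far $\Gamma$ is from being affine.

Fix $a\in(0,\frac12]$. Define $H$ by $H(0)=0$ and $H'(\theta)=\min\{2|\theta|,a\}$. For $y,y'\ge0$ put
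$$\Psi(y,y')=(y+y')\,H\!\left(\frac{y-y'}{y+y'}\right),\qquad\Psi(0,0)=0 .$$
With the slopes $s(z)=(\Gamma(z)-\Gamma(0))/z$, define
$$T_a(F)=Q(\tau)+\frac18\Big\{\Psi\big(s(a),s(-2a)\big)+\Psi\big(s(2a),s(-a)\big)\Big\}.\tag{1}$$
The estimator $T_a(F_n)$ uses only the empirical quantiles of orders $\tau$, $G(\pm a)$ and $G(\pm2a)$.

### 3.2 Efficiency comparison

**Theorem 1.** *Let $\tau\in(0,1)$ and $0<a\le\frac12$.*

*(a) The functional $T_a$ is defined for every distribution, lies between $\Gamma(-2a)$ and $\Gamma(2a)$, is location and scale equivariant, and preserves stochastic order. It is regular on $\mathcal D$.*

*(b) For every $F\in\mathcal L$, we have $|p-\tau|\le a^2/30$ and $\bar R\le1$. Equality $\bar R=1$ holds if and only if $F\in\mathcal A_\tau$.*

*(c) Every $F_0\in\mathcal L\setminus\mathcal A_\tau$ has a neighborhood in $\mathcal L$ on which $\bar R\le1-ca$ for all sufficiently small $a$, where $c>0$ does not depend on $a$.*

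*Proof.* Write $T_a=\frac12(T^{(1)}+T^{(2)})$. Each term has the form $\Gamma(0)+\frac14\Psi(s(z_+),s(z_-))$, with $z_-<0<z_+$ and $\{|z_-|,z_+\}=\{a,2a\}$.

**Step 1: Weights.** With $\theta=(y-y')/(y+y')$,
$$\partial_y\Psi=H(\theta)+(1-\theta)H'(\theta),\qquad-\partial_{y'}\Psi=-H(\theta)+(1+\theta)H'(\theta).$$
Both lie in $[0,2a]$, because $|H(\theta)|\le|\theta|H'(\theta)$. The partial derivatives of $T^{(k)}$ with respect to $\Gamma(z_-)$ and $\Gamma(z_+)$ are thus nonnegative, with sum at most $\frac34$. The derivative with respect to $\Gamma(0)$ is one minus this sum. Hence $T^{(k)}$ is nondecreasing in its three quantiles. Since $\Psi$ is homogeneous of degree one and $C^1$ for positive arguments, (a) follows.

**Step 2: One term.** Let $F\in\mathcal L$, scaled so that $\Gamma'(0)=1$. Proposition 2(a) and Jensen's inequality give
$$r(z)\le s(z),\qquad e^{-a}\le s(z)\le1\qquad(0<|z|\le2a).$$
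Label the two nodes of $T^{(k)}$ as $z_1,z_2$, so that their slopes satisfy $s_1\le s_2$. Put $r_i=r(z_i)$ and
$$d=s_2-s_1,\qquad\theta=\frac d{s_1+s_2},\qquad \lambda=\frac{\theta d}{4a}.$$
Then $\theta\le\tanh(a/2)<a/2$ and $d\le2\theta$. It follows that $H(\theta)=\theta^2$ and
$$|T^{(k)}-Q(\tau)|=a\lambda,\qquad\frac{d^2}{8a}\le\lambda\le\frac a8\le\frac1{16}.\tag{2}$$
The weights of $\Gamma(z_1)$ and $\Gamma(z_2)$ are
$$\alpha_1=\frac{\theta(2+\theta)}{4|z_1|},\qquad\alpha_2=\frac{\theta(2-\theta)}{4|z_2|}.$$
The nodes have opposite signs, so Proposition 1 yields
$$\frac{V(T^{(k)})}{v(\tau)}=\Big(1-\sum_i\alpha_i(1-r_i)\Big)^2+\sum_i\alpha_i^2r_i^2\,\omega(z_i).\tag{3}$$

We have $1-r_1\ge s_2-s_1=d$ and $\alpha_1\ge\theta/(4a)$. The first sum in (3) therefore lies in $[\lambda,\frac34]$, and the square is at most $(1-\lambda)^2\le1-\frac{31}{16}\lambda$.

For the second sum, use $r_i\le s_i$ and
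$$\alpha_1s_1=\frac{(1-\theta)(2+\theta)\,d}{8|z_1|},\qquad\alpha_2s_2=\frac{(1+\theta)(2-\theta)\,d}{8|z_2|}.$$
These give $\alpha_ir_i\le9d/(32|z_i|)$. Moreover, $(e^z-1)/z$ is at most $1.3$ on $(0,\frac12]$ and at most $1.72$ on $(0,1]$. Hence $\sum_i\omega(z_i)/z_i^2\le2.16/a$. By (2), the second sum is at most $(9/32)^2\cdot2.16\cdot8\lambda\le1.367\lambda$. Altogether,
$$V(T^{(k)})\le(1-0.57\lambda)\,v(\tau).$$

**Step 3: Averaging.** Let $\bar\lambda$ be the average of the two values of $\lambda$. By convexity, $V(T_a)\le(1-0.57\bar\lambda)v(\tau)$, and by (2), $|T_a-Q(\tau)|\le a\bar\lambda\le a^2/8$. Proposition 2(c) gives the bound on $|p-\tau|$, together with $v(p)\ge(1-\bar\lambda/2)v(\tau)$. Thus $\bar R\le1-0.07\bar\lambda$.

The sum of the two values of $d$ is at least
$$N=\{s(a)-s(2a)\}+\{s(-a)-s(-2a)\},$$
where both differences are nonnegative. By (2), $\bar\lambda\ge N^2/(32a)$, so
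$$\bar R\le1-\frac{N^2}{460\,a}.\tag{4}$$
If $N=0$, the monotonicity of $r$ on each half-line forces $r=1$ on $[-2a,2a]$, and $F\in\mathcal A_\tau$ by Proposition 2(b). Conversely, $d=0$ for both terms on $\mathcal A_\tau$, so there $p=\tau$ and $\xi_{T_a}=\xi_0$. This proves (b).

**Step 4: Local uniformity.** Let $F_0\notin\mathcal A_\tau$. On one half-line, say the positive one, $1/r(z'')>1/r(z')$ for some $0<z'<z''$. This inequality persists with a fixed margin near $F_0$. By concavity, the slope of $1/r$ as a function of $\omega$ is then bounded below by a positive constant for $z\in[0,z']$. Since $\omega'\ge1$ and $r\ge e^{-z'}$ there, we obtain $r'\le-c'<0$ almost everywhere on $[0,z']$. For $2a\le z'$,
$$N\ge\frac1{2a}\int_0^a\{r(z)-r(z+a)\}\,dz\ge\frac{c'a}2 .$$
Now (4) gives (c). ∎

### 3.3 Optimal order of the gain

Taking $a=\sqrt{30\eta}$ keeps the level within $\eta$ of $\tau$ and gives a gain of order $\sqrt\eta$. This order cannot be improved on any open set.

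**Theorem 2.** *Let $\mathcal O$ be a nonempty open subset of $\mathcal L$. There is a constant $C$ such that, for all sufficiently small $\eta>0$, every regular $T$ with $|p-\tau|\le\eta$ on $\mathcal O$ satisfies $\sup_{\mathcal O}R\ge1-C\sqrt\eta$.*

*Proof.* Take a density $f_*$ in $\mathcal O$ and place the origin at its $\tau$-quantile. Choose small $\delta_1,\delta_2>0$ such that
$$\bar f(y)\propto f_*(y)\exp(-\delta_1y_+-\delta_2y_-)$$
belongs to $\mathcal O$ and still has $\tau$-quantile $0$. This is possible because $\delta_1$ and $\delta_2$ decrease the masses of the two half-lines continuously and separately.

Put $b=\sqrt\eta$. Let $\zeta$ equal $0$ on $(-\infty,-b]$, equal $1$ on $[b,\infty)$, and be linear in between. For $0\le t\le2\delta_2b$, define
$$f_t(y)\propto f_*(y)\exp\{-\delta_1(y-b)_+-\delta_2(y+b)_-+t\zeta(y)\}.$$
The slope of the exponent jumps by $t/(2b)-\delta_2\le0$ at $-b$, and by a negative amount at $b$. Hence $f_t$ is log-concave.

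Uniformly in $t$ and $y$, we have $f_t=\bar f\,(1+O(b))$. Thus $F_t\in\mathcal O$, its $\tau$-quantile $q_t$ is $O(b)$, and $f_t=\bar f(0)+O(b)$ within distance $O(b)$ of the origin. The score $\zeta-\mathbb E_t\zeta$ has variance $\tau(1-\tau)+O(b)$, and
$$\frac{dq_t}{dt}=\frac{\operatorname{Cov}_t(\mathbf 1_{\{Y>q_t\}},\zeta(Y))}{f_t(q_t)}=\frac{\tau(1-\tau)}{\bar f(0)}+O(b).$$

The constraint on the level gives $T(F_t)-q_t=O(b^2)$. By the mean value theorem, $dT(F_t)/dt=dq_t/dt+O(b)$ for some $t$. At that point, (R2) and the Cauchy–Schwarz inequality give $V(T)\ge\tau(1-\tau)/\bar f(0)^2-O(b)$. Since $v(p)=\tau(1-\tau)/\bar f(0)^2+O(b)$, the result follows. ∎

## 4 Interpolation toward a model-based estimator

The gain of $T_a$ is of order $a$, while its displacement is of order $a^2$. This margin pays for a limited translation toward any preferred estimator, a device in the spirit of Efron and Morris (1971) and Bickel (1984).

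**Theorem 3.** *Let $U$ be regular on $\mathcal L$. Let $\mathcal K\subset\mathcal L$ be a compact set on which $U=Q(\tau)$ and $V(U)<v(\tau)$. For every $\eta>0$ there is a regular $T$ such that:*

*(a) $|p-\tau|\le\eta$ and $\bar R\le1$ on $\mathcal L$, with $\bar R<1$ outside $\mathcal A_\tau$;*

*(b) for $F\in\mathcal K$, we have $T(F)=Q(\tau)$ and $\mathbb P\{T(F_n)=U(F_n)\}\to1$.*

*If $U$ is scale equivariant, $T$ can be chosen scale equivariant.*

*Proof.* Let $L$ be the interquartile range if $U$ is scale equivariant, and let $L=1$ otherwise. By equivariance, we may normalize all distributions so that $Q(\tau)=0$ and $L=1$.

The Cauchy–Schwarz argument of Proposition 3 shows that $\mathcal K$ does not meet $\mathcal A_\tau$. By compactness, (R3) and Theorem 1(c), $\mathcal K$ has a neighborhood $\mathcal O$ on which $\Gamma'(0)$ is bounded away from $0$ and $\infty$ and, for some $c>0$ and all small $a$,
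$$\max\{V(U),V(T_a)\}\le(1-ca)\,v(\tau).\tag{5}$$

The quantiles of rational order generate the topology of $\mathcal L$, and $\mathcal K$ is compact. Hence there are finitely many levels $u_j$ and a compactly supported $C^1$ function $\phi\in[0,1]$ of the ratios $(Q(u_j)-Q(\tau))/L$ with two properties. It equals one near the image of $\mathcal K$, and every normalized log-concave law in its support belongs to $\mathcal O$. By concavity, $w$ is bounded below on $\mathcal O$ at each fixed level. Thus $\|\xi_\phi\|$ and $\|\xi_L\|$ are bounded there.

Let $\chi$ be a $C^1$ function with $0\le\chi'\le1$, equal to the identity on $[-1,1]$, and with $\chi'=0$ outside $[-2,2]$. Put $b=C_0a^2$ and
$$D=\frac{U-T_a}{bL},\qquad T=T_a+bL\,\phi\,\chi(D).$$
On $\mathcal K$ we have $|U-T_a|\le\Gamma'(0)a^2/8$. A large fixed $C_0$ therefore makes $|D|\le\frac12$ there, which proves (b).

Outside the support of $\phi$, assertion (a) follows from Theorem 1. On the support, with $\pi=\phi\chi'(D)\in[0,1]$,
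$$\xi_T=(1-\pi)\xi_{T_a}+\pi\xi_U+b\big[L\chi(D)\,\xi_\phi+\phi\{\chi(D)-D\chi'(D)\}\,\xi_L\big].$$
The bracket is bounded uniformly in $a$. By (5), $V(T)\le(1-ca+O(a^2))v(\tau)$. Also $T-Q(\tau)=O(a^2)$. Proposition 2(c) now gives (a) for small $a$. ∎

**Remark 2.** Let $z_\tau$ and $\varphi$ be the standard normal quantile and density. Take $\mathcal K=\{\mathcal N(0,1)\}$, and let $U$ be the mean plus $z_\tau$ standard deviations. At every normal law, $T$ then estimates the exact $\tau$-quantile and attains the Cramér–Rao bound of the normal model:
$$R=\frac{(1+z_\tau^2/2)\,\varphi(z_\tau)^2}{\tau(1-\tau)}.$$
This equals $0.64$, $0.62$ and $0.27$ for $\tau=0.5$, $0.9$ and $0.99$. One may also take for $U$ a quadratic interpolation with $R<1$ at a given log-concave law, and for $\tau$ its effective level there. Each of the three gains quoted in the Introduction can thus be retained by an estimator with $R\le1$ on all of $\mathcal L$.

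## 5 Heavy-tailed distributions

### 5.1 Closed paths

The following observation identifies distributions at which no gain is possible.

**Proposition 4.** *Let $T$ and $T_0$ be regular on a class $\mathcal F$. Suppose that a path in $\mathcal F$, differentiable in quadratic mean, leads from a law to one of its translates, and that its score is always a positive multiple of the influence function of $T_0$. If $V(T)\le V(T_0)$ along the path, then $\xi_T=\xi_{T_0}$ along the path.*

*Proof.* By (R2), the derivative of $T-T_0$ is a positive multiple of
$$\langle\xi_T-\xi_{T_0},\xi_{T_0}\rangle=\tfrac12\big\{V(T)-V(T_0)-\|\xi_T-\xi_{T_0}\|^2\big\}\le0 .$$
By equivariance, $T-T_0$ takes the same value at both ends. Its derivative therefore vanishes everywhere. ∎

### 5.2 The corner condition

Let $J=[G(-1),G(1)]$. Let $\mathcal F_M$ consist of the laws in $\mathcal D$ for which, on $J$, the function $\log w$ is $M$-Lipschitz and $\log w(u)-Mu^2$ is concave. This places no restriction on the tails.

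If $f^{-1/2}$ is convex, then $w^{1/2}$ is concave. A single $M$, depending only on $\tau$, therefore covers all such densities. They include every log-concave density and every Student density with at least one degree of freedom.

For $F\in\mathcal F_M$ and $q=Q(\tau)$, the size of the corner of $f$ at $q$ is
$$\kappa=\tau(1-\tau)\,\frac{f'(q-)-f'(q+)}{f(q)^2}.$$
It is $0$ if $f$ is differentiable at $q$, and it is $1$ on $\mathcal A_\tau$. Put $\gamma=\log\Gamma'=\log g-\log w\circ G$. The jump of $\gamma'$ at zero is $\kappa-1$.

**Theorem 4.** *(a) For all $M,\eta>0$ there is a regular, scale equivariant $T$ on $\mathcal F_M$ with $|p-\tau|\le\eta$ and $\bar R\le1$ throughout $\mathcal F_M$, and with $\bar R<1$ whenever $\kappa<1$.*

*(b) Suppose that $F$ has $\kappa\ge1$, that $\gamma$ is Lipschitz on $\mathbb R$, and that $\gamma(z)+Cz^2$ is convex on each half-line for some $C$. For all large $M$, every regular $T$ with $V(T)\le v(\tau)$ throughout $\mathcal F_M$ has $V(T)=v(\tau)$ at $F$.*

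*Proof.* Part (a) is proved in the Appendix.

For (b), the condition $\kappa\ge1$ makes $\gamma(z)+Cz^2$ convex on the whole line. Extend the restriction of $\gamma$ to $[-j,j]$ to a periodic function $\gamma_j$, joining its ends by a sufficiently long arc of bounded slope and curvature. The Lipschitz and semiconvexity constants can be kept independent of $j$. Put
$$\Gamma_j(z)=\Gamma(0)+\int_0^ze^{\gamma_j},$$
and let $F_{j,t}$ be the law of $\Gamma_j(Z+t)$, where $Z\sim G$. These are families of the tick-exponential type studied by Komunjer (2005).

For $F_{j,t}$,
$$\log w(u)=\log(u\wedge\tau-u\tau)-\gamma_j(G^{-1}(u)+t).$$
Since $G^{-1}$ has a Lipschitz derivative on $J$, all these laws, and $F$, lie in one class $\mathcal F_M$.

The path $t\mapsto F_{j,t}$ is a one-to-one image of the location family of $G$. It is therefore differentiable in quadratic mean, with score $\tau-\mathbf 1_{\{y<\Gamma_j(t)\}}$, which corresponds to a positive multiple of $\xi_0$. After one period it reaches a translate of $F_{j,0}$. Proposition 4 gives $\xi_T=\xi_0$ at $F_{j,0}$. Since $F_{j,0}\to F$, the claim follows from (R3). ∎

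## 6 The mean and other M-estimators

The quadratic interpolation runs from a quantile to the mean. The next theorem shows that only the second endpoint resists improvement. Say that a regular $T_0$ is *dominated on* $\mathcal L$ if some regular $T$ has $V(T)\le V(T_0)$ on $\mathcal L$, with strict inequality somewhere.

**Theorem 5.** *Let $\psi$ be a monotone score. Then $T_\psi$ is dominated on $\mathcal L$ if and only if $\psi$ is not linear.*

*Proof.* **The linear case.** Here $T_\psi$ is the mean. Suppose that $V(T)\le V(T_\psi)$ on $\mathcal L$.

Consider a density $f=e^{-W}$ with $W$ convex and $W'(y+P)=W'(y)+t_0$, where $P,t_0>0$. The tilted densities $f_t(y)\propto e^{ty}f(y)$ are log-concave and have score $y-\mathbb E_tY$. Moreover, $f_{t_0}(y)=f(y-P)$. Proposition 4 gives $\xi_T=\xi_{T_\psi}$ at $f$.

Such densities are dense in $\mathcal L$. Indeed, convolution with a narrow Gaussian reduces the claim to a smooth $W$. Keep $W$ on $[-j,j]$ and continue $W''$ periodically. The resulting convex function lies above the tangents of $W$ at any two fixed points of $[-j,j]$. Dominated convergence then shows that the normalized densities converge to $f$. By (R3), $V(T)=V(T_\psi)$ on all of $\mathcal L$.

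**The nonlinear case.** Choose a long interval on which $\psi$ has integral zero and is not affine. Let $F_*$ be uniform on it, so that $T_\psi(F_*)=0$. The primitive of $\psi$ has a nonzero third difference. Hence the interior contains three consecutive closed intervals $B_1,B_2,B_3$ of equal length with
$$2\int_{B_2}\psi\ne\int_{B_1}\psi+\int_{B_3}\psi .$$

Put $P_i=\mathbb P\{Y-T_\psi(F)\in B_i\}$ and $A=P_2^2-P_1P_3$. On $\mathcal L$, the probability of an interval is a log-concave function of its position (Prékopa, 1973), so $A\ge0$.

The functional $A$ is smooth near $F_*$ and vanishes at $F_*$. Since the density of $F_*$ is constant, the influence function of $A$ there is proportional to $2\mathbf 1_{B_2}-\mathbf 1_{B_1}-\mathbf 1_{B_3}$. Thus $\langle\xi_A,\xi_{T_\psi}\rangle\ne0$. Choose a neighborhood $\mathcal O$ of $F_*$ on which this inner product keeps its sign and stays away from zero, and on which $\|\xi_A\|$, $\|\xi_{T_\psi}\|$ and $1/w(\tau)$ are bounded.

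With $Q_*$ the quantile function of $F_*$, put
$$E=\sum_j\{Q(u_j)-T_\psi-Q_*(u_j)\}^2 .$$
For a suitable finite set of levels and all small $\delta$, the inequality $E\le\delta$ forces the law of $Y-T_\psi$ into $\mathcal O$. It also gives $\|\xi_E\|=O(\sqrt\delta)$. Fix $\delta$ so small that $\langle\xi_{A+E},\xi_{T_\psi}\rangle$ keeps its sign and stays away from zero on $\{E\le\delta\}$.

Let $\Delta=(\delta-A-E)_+$ and $T=T_\psi+\varepsilon\Delta^2$. Because $A\ge0$, the correction vanishes on $\mathcal L$ unless $E<\delta$. Hence $T$ is regular, and
$$V(T)-V(T_\psi)=-4\varepsilon\Delta\,\langle\xi_{A+E},\xi_{T_\psi}\rangle+4\varepsilon^2\Delta^2\|\xi_{A+E}\|^2 .$$
For a small $\varepsilon$ of the appropriate sign, this is nonpositive on $\mathcal L$ and negative at $F_*$. ∎

## 7 Discussion and interpretation

The gain from interpolation does not require knowledge of the distribution, since log-concavity suffices. There is, however, a limit to adaptation. A regular estimator that matched the variance-optimal quadratic interpolation at every log-concave law would be at least as good as the mean everywhere, and better at the Laplace law when $\tau=\frac12$. Theorem 5 excludes this.

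All the comparisons concern variance about the estimator's own limit. In general that limit is $Q(p)$, with $p$ close to $\tau$, so the results do not contradict the efficiency of the empirical quantile at a prescribed level. The gains of the explicit estimator (1) are modest. For $a=\frac12$, which moves the level by less than $0.01$, they are about 3% at the normal median and 9% at the exponential $0.9$-quantile. The larger gains of Theorem 3 are guaranteed only on the chosen model and in a neighborhood of it, which may be small.

## Appendix: Proof of Theorem 4(a)

The construction is scale equivariant, so in all estimates we take $\Gamma'(0)=1$. For a smooth functional $S$, write $\dot S=\langle\xi_S,\xi_0\rangle/v(\tau)$. This operation obeys the chain rule, and Proposition 1 gives $\dot\Gamma(z)=r(z)$. Moreover,
$$V(Q(\tau)+S)/v(\tau)=1+2\dot S+\|\xi_S\|^2/v(\tau).\tag{6}$$

**Step 1: Uniform bounds.** On $(-1,1)$, the functions $r$, $1/r$ and $r'$ are bounded uniformly over $\mathcal F_M$. In the sense of distributions, $r''=r(\gamma''+\gamma'^2)$ and $(\log g)''=-\delta_0$, where $\delta_0$ is the unit mass at zero. The semiconcavity of $\log w$ therefore gives
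$$r''=\nu-\delta_0-C_1\,dz,\qquad\nu\ge0,\qquad\nu((-1,1))\le C_2,\qquad\nu(\{0\})=\kappa.\tag{7}$$
Since $\log w$ is Lipschitz, for $|x|\le1/C_3$ and $p=F(Q(\tau)+x)$ we also have
$$|p-\tau|\le C_3|x|,\qquad v(p)\ge(1-C_3|x|)\,v(\tau).\tag{8}$$
The constants depend only on $M$ and $\tau$.

**Step 2: A local measure of curvature.** Fix $\beta\in(0,\frac12)$. Choose a smooth, compactly supported $\Omega\ge0$ with
$$\Omega(0)=1,\qquad\Omega'(0)=-1,\qquad-\Omega'\le\Omega+\beta/C_2 .$$
For example, multiply $e^{-z}$ by a cutoff that increases on $[-2,-1]$, equals one on $[-1,k]$, and decreases on $[k,k+1]$, with $k$ large.

For small $a>0$, define the translation invariant functionals
$$X=-a^{-3}\int\Omega'''(z/a)\,\Gamma(z)\,dz,\qquad L=\frac{\Gamma(a)-\Gamma(-a)}{2a}.$$
The error terms below are uniform over $\mathcal F_M$ for fixed $\beta$. We have $L=1+O(a)$ and $\dot L=O(1)$. Integration by parts and (7) give
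$$X=\int\Omega(z/a)\,\nu(dz)-1+O(a),$$
$$a\dot X=-\int\Omega'(z/a)\,\nu(dz)-1+O(a)\le X+\beta+O(a).\tag{9}$$
In particular, $X$ and $a\dot X$ are bounded, and $X\ge-1-O(a)$. For each fixed $F$, dominated convergence gives $X\to\kappa-1$ as $a\to0$.

**Step 3: One correction.** Let $\phi$ be a $C^1$ function that vanishes on $(-\infty,0]$, equals $y^2$ on $[0,2]$, and is constant on $[3,\infty)$. Put
$$W=-X/L-2\beta,\qquad S=-L\,\phi(W),$$
with $S=0$ when $L=0$.

For small $a$ we have $W\le2$ on $\mathcal F_M$. Where $W>0$, inequality (9) gives
$$a\dot W=-a\dot X+O(a)\ge-X-\beta-O(a)\ge\beta/2 .$$
Since $\dot S=-2LW_+\dot W-\dot LW_+^2$, it follows that for all sufficiently small $a$,
$$\dot S\le-\frac\beta{2a}W_+,\qquad|S|\le3W_+,\qquad\|\xi_S\|^2/v(\tau)\le C_{a,\beta}\,W_+ .$$
Require also that $\beta/(2a)\ge3C_3+1$. By (6), for every sufficiently small $\varepsilon>0$, depending on $a$ and $\beta$,
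$$V(Q(\tau)+\varepsilon S)/v(\tau)\le1-C_3|\varepsilon S|-\varepsilon W_+\qquad\text{on }\mathcal F_M.\tag{10}$$

**Step 4: Summation over scales.** Enumerate the rational pairs $(\beta_j,a_j)$ allowed in Step 3. Choose $\varepsilon_j$ so that (10) holds and $C_3|\varepsilon_jS_j|\le\min\{\eta,\frac12\}$ on $\mathcal F_M$. Define
$$T=Q(\tau)+\sum_j2^{-j}\varepsilon_jS_j .$$

Each $S_j$ is smooth. It is also a Lipschitz function of the restriction of $Q$ to $J$ in the uniform norm, because $\phi$ is bounded and $\phi'$ has compact support. In that norm, the empirical quantile function is within $O_p(n^{-1/2})$ of $Q$, and $Q$ changes by $O(t)$ along a path that is differentiable in quadratic mean. Further, $\|\xi_{S_j}\|$ is at most a constant depending on $j$ times $\sup_J1/w$. If the $\varepsilon_j$ decrease fast enough, the tails of the series are therefore uniformly negligible in (R1)–(R3). Hence $T$ is regular.

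By convexity and (10),
$$\frac{V(T)}{v(\tau)}\le1-C_3\,|T-Q(\tau)|-\sum_j2^{-j}\varepsilon_j(W_j)_+ .$$
Together with (8), this gives $|p-\tau|\le\eta$ and $\bar R\le1$, with strict inequality as soon as one $W_j$ is positive. If $\kappa<1$, take a rational $\beta<(1-\kappa)/2$. Then $W\to1-\kappa-2\beta>0$ as $a\to0$, so some $W_j$ is positive. ∎
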